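\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\light}{\mathrm{light}}

\title{The optimal accuracy of spectral sparsifiers\\ for Kemeny's constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kemeny's constant of a network is the mean time that a random walk needs to hit a
target drawn from its stationary distribution. Abiad, Carmona, Encinas, Jim\'enez
and Samperio showed that a spectral $\epsilon$-approximation changes it by a factor
of at most $(1+\epsilon)/(1-\epsilon)$. We determine, including the leading
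constant, how small this change can be made with a given number of edges. Let
$n\log^{30}n\le m=o(n^2)$ and $(n/m)^{2/5}\le\epsilon=o(1)$. First, every network
on $n$ vertices, with arbitrary positive conductances, has an
$\epsilon$-approximation with at most $m$ edges that preserves Kemeny's constant up
to a relative error $(1+o(1))\,n/(2m)$, and the complete graph shows that this is
best possible. Second, if the approximation must also keep the degrees, then the
optimal worst-case error doubles to $(1+o(1))\,n/m$, and the complete graph is no
longer extremal. The main tool is a structural result on networks at which the
gradient of Kemeny's constant is small.
\end{abstract}

\section{Introduction}

Kemeny's constant $K(G)$ summarizes in one number how quickly a random walk moves
through a network $G$. It is an average of mean first passage times, a
degree-weighted average of effective resistances, and the sum of the reciprocals of
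the nonzero eigenvalues of the normalized Laplacian; see \cite{Lo}. Its behaviour
under changes of the network has been studied through edge derivatives \cite{Al}
and through eigenvalue interlacing \cite{Ab2}.

Abiad \emph{et al.} \cite{Ab} proposed to approximate $K(G)$ by first replacing $G$
with a spectral sparsifier $G'$. They proved that every $\epsilon$-approximation
satisfies
\begin{equation}\label{eq:source}
\sigma_\epsilon^{-1}K(G)\le K(G')\le\sigma_\epsilon K(G),
\qquad \sigma_\epsilon=\frac{1+\epsilon}{1-\epsilon}.
\end{equation}
For $n$ vertices and a budget of $m$ edges, this guarantees a relative error
$O(\sqrt{(n\log n)/m})$ with the sparsifiers of \cite{SS}, and $O(\sqrt{n/m})$ with
those of \cite{BSS}. The errors measured in \cite{Ab} are far smaller than
\eqref{eq:source} allows. We ask for the best guarantee that any choice of
sparsifier can give.

The order of magnitude can be extracted from known work. Dinitz, Krauthgamer and
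Wagner \cite{DKW} conjectured that $\widetilde O(n/\delta)$ edges suffice to
preserve all effective resistances within $1\pm\delta$. Chu \emph{et al.} \cite{Chu}
proved this, for polynomially bounded weights, by degree-preserving sampling. Lau,
Wang and Zhou \cite{LWZ}, building on \cite{RR}, construct linear-size sparsifiers
subject to $O(n)$ linear constraints. Their theorem implies a relative error
$O(n/m)$ for Kemeny's constant, with an unspecified constant; see the end of
Section~\ref{sec:prel}. Explicit constants are known for the related problem of
$A$-optimal design, where $m$ repeated measurements in dimension $d$ lose a factor
of at most $m/(m-d+1)$ \cite{NST}. That result concerns the trace of an inverse
matrix. It does not control the spectral error, nor the degrees, on which Kemeny's
constant also depends.

Our first contribution is the exact asymptotic answer. For
$n\log^{30}n\le m=o(n^2)$ and $(n/m)^{2/5}\le\epsilon=o(1)$, the smallest relative
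error that $\epsilon$-approximations with at most $m$ edges can guarantee on all
networks is $(1+o(1))\,n/(2m)$; see Corollary~\ref{cor:main}. This is half of what
the design bound suggests. The lower bound is a short computation for the complete
graph, and most of the paper is spent on proving that no other network is
asymptotically worse. For networks with $K(G)\ge n(m/n)^{1/4}$, the same
construction gives a polynomially smaller error (Theorem~\ref{thm:upper}).

Our second contribution concerns sparsifiers that keep the degrees, and hence the
stationary distribution. We construct networks on which all of them have relative
error at least $(1-o(1))\,n/m$ (Proposition~\ref{prop:deg}), and we show that this
is optimal in the same range of parameters. So degree preservation, the device
behind the sparsifiers of \cite{Chu}, costs exactly a factor of two in the worst
case. We also show that an error of order $n/m$ can be unavoidable when $K(G)$ is
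about any fixed multiple of its minimum value (Proposition~\ref{prop:kappa}).

Section~\ref{sec:lower} contains the examples. The matching upper bound rests on a
dichotomy. If the gradient of $K$ with respect to the conductances is large, a very
small reweighting cancels the effect of deleting an edge. If the gradient is small,
then some edge can be deleted at half of the general cost
(Section~\ref{sec:critical}). Section~\ref{sec:upper} combines the two cases. Our
results concern the existence of sparsifiers; we make no claim about running time,
and we have not optimized the exponents.

\section{Preliminaries}\label{sec:prel}

A network $G=(V,E,c)$ is a connected simple graph on $n$ vertices with positive
conductances $c_e$. We write $k_u=\sum_v c_{uv}$ for the degrees,
$\vol(G)=\sum_uk_u$, $D=\operatorname{diag}(k_u)$, $L_G$ for the Laplacian, and
$P=I-D^{-1}L_G$ for the transition matrix. A network $G'=(V,E',c')$ with
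$E'\subseteq E$ is an \emph{$\epsilon$-approximation} of $G$, where $0<\epsilon<1$,
if $(1-\epsilon)L_G\preceq L_{G'}\preceq(1+\epsilon)L_G$. It is
\emph{degree-preserving} if $k'_u=k_u$ for all $u$. We denote the Euclidean norm by
$|\cdot|$, the operator norm by $\|\cdot\|$ and the group inverse by $(\cdot)^\#$.
Logarithms are natural, and implicit constants are absolute unless a subscript
indicates otherwise.

Let $L_G\phi_i=\mu_iD\phi_i$, where $0=\mu_1<\mu_2\le\dots\le\mu_n\le2$ and
$\phi_i^\top D\phi_j=\delta_{ij}$. The eigenvalues of $P$ are $\lambda_i=1-\mu_i$.
If $R_{uv}$ denotes effective resistance, then \cite{Lo}
\begin{equation}\label{eq:K}
K=K(G)=\sum_{i=2}^n\frac1{\mu_i}=\frac1{2\vol(G)}\sum_{u,v\in V}k_uk_vR_{uv}.
\end{equation}
In particular $K\ge(n-1)/2$. We use two embeddings of $V$ in $\R^{n-1}$,
\[
Y_u=\bigl(\mu_i^{-1/2}\phi_i(u)\bigr)_{i\ge2},\qquad
X_u=\bigl(\mu_i^{-1}\phi_i(u)\bigr)_{i\ge2}.
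\]
For an arbitrarily oriented edge $e=uv$, let $y_e=Y_u-Y_v$ and $x_e=X_u-X_v$. Then
\begin{equation}\label{eq:sums}
\sum_ec_ey_ey_e^\top=I,\qquad \sum_ec_e|x_e|^2=\sum_uk_u|Y_u|^2=K,\qquad
\sum_uk_uY_u=0.
\end{equation}

For $z\in[-1,\infty)^E$, let $G_z$ have conductances $(1+z_e)c_e$, so that the edges
with $z_e=-1$ are deleted. Define
\[
B=B(z)=\sum_ez_ec_ey_ey_e^\top,\qquad
Q(z)=\sum_{i,j\ge2}\frac{B_{ij}^2}{\mu_j}=\Bigl|\sum_ez_ec_e\,y_e\otimes x_e\Bigr|^2 .
\]
We have $-\|B\|L_G\preceq L_{G_z}-L_G\preceq\|B\|L_G$, so $G_z$ is connected when
$\|B\|<1$. We call $z$ \emph{balanced} if $\sum_{e\ni u}z_ec_e=0$ for every vertex
$u$ and $\sum_ez_ec_e|x_e|^2=0$.

\begin{lemma}\label{lem:expand}
For $e=uv$, the derivative of $K(G_z)$ with respect to $z_e$ at $z=0$ is
\begin{equation}\label{eq:grad}
\partial_e=c_e\bigl(|Y_u|^2+|Y_v|^2-|x_e|^2\bigr).
\end{equation}
If $z$ is balanced and $\|B\|<1$, then $0\le K(G_z)-K(G)\le Q(z)/(1-\|B\|)$.
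\end{lemma}

\begin{proof}
Let $k'$ be the degrees of $G_z$. On functions modulo constants, $K(G_z)$ is the
trace of the form $\min_a\sum_uk'_u(f(u)-a)^2$ relative to the form
$f^\top L_{G_z}f$. In the basis $(\mu_i^{-1/2}\phi_i)_{i\ge2}$, this reads
\[
K(G_z)=\tr\bigl((I+B)^{-1}W_z\bigr),\qquad
W_z=\sum_uk'_uY_uY_u^\top-\frac{(\sum_uk'_uY_u)(\sum_uk'_uY_u)^\top}{\vol(G_z)} .
\]
Here $W_0=\operatorname{diag}(1/\mu_i)$, and the last term of $W_z$ is of second
order in $z$ by \eqref{eq:sums}. Differentiation gives \eqref{eq:grad}. If $z$ is
balanced, then $W_z=W_0$ and $\tr(BW_0)=0$. The second claim follows from
$(I+B)^{-1}=I-B+B(I+B)^{-1}B$ and $Q(z)=\tr(B^2W_0)$.
\end{proof}

By \cite[Theorem 1.2]{LWZ}, any subspace of $\R^E$ of codimension $O(n)$ contains a
vector $z\ge-1$ such that $\|B(z)\|\le\epsilon$ and $G_z$ has $O(n/\epsilon^2)$
edges. Applied to the balanced vectors, and combined with $Q(z)\le\|B\|^2K$, this
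gives the relative error $O(n/m)$ mentioned in the introduction.

\section{Lower bounds and extremal networks}\label{sec:lower}

We begin with the complete graph. Its Kemeny constant is $n-2+1/n$, and a sparse
network with nearly equal degrees cannot come close to this value.

\begin{proposition}\label{prop:complete}
Every $\epsilon$-approximation $G'$ of $K_n$ with at most $m$ edges satisfies
\[
\frac{K(G')}{K(K_n)}\ge1+\frac{n}{2\sigma_\epsilon^3m}-\frac4n .
\]
\end{proposition}

\begin{proof}
Write $\sigma=\sigma_\epsilon$, and let primes refer to $G'$. Its degrees lie between
$(1-\epsilon)(n-1)$ and $(1+\epsilon)(n-1)$, and $L_{G'}\preceq(1+\epsilon)nI$.
Hence $\mu_i'\le\sigma n/(n-1)$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=1}^n\lambda_i'^2=2\sum_{uv\in E'}\frac{c_{uv}'^2}{k'_uk'_v}
\ge\frac{\vol(G')^2}{2m\max_uk_u'^2}\ge\frac{n^2}{2\sigma^2m}.
\]
Since $1/\mu=1+\lambda+\lambda^2/\mu$ and $\sum_{i\ge2}\lambda_i'=-1$, we obtain
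\[
K(G')=n-2+\sum_{i\ge2}\frac{\lambda_i'^2}{\mu'_i}
\ge n-2+\frac{n-1}{\sigma n}\Bigl(\frac{n^2}{2\sigma^2m}-1\Bigr)
\ge K(K_n)+\frac{n(n-1)}{2\sigma^3m}-1 .
\]
Now divide by $K(K_n)$, which lies between $n/4$ and $n-1$.
\end{proof}

If the degrees are frozen, a different network is twice as hard. Let $G(a,b,\Gamma)$
be the complete bipartite graph with unit conductances and parts $U$ and $W$ of sizes
$a$ and $b\ge2$, together with a pendant edge of conductance $\Gamma$ at each vertex
of $W$. It has $n=a+2b$ vertices.

\begin{proposition}\label{prop:deg}
Let $G=G(a,b,\Gamma)$, with $\Gamma$ sufficiently large in terms of $a$ and $b$.
Every network $G'=(V,E',c')$ with $E'\subseteq E$, $|E'|\le m$ and the same degrees
as $G$ satisfies
\[
\frac{K(G')}{K(G)}\ge\Bigl(1-\frac2b\Bigr)\frac m{m-a}.
\]
In particular, if $b=\lceil\sqrt m\,\rceil$ and $a=n-2b>0$, then this ratio is at
least $1+n/m-O(m^{-1/2})$.
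\end{proposition}

\begin{proof}
Note that $m>a$, because $G'$ is connected. Keep in \eqref{eq:K} only the endpoints
of the pendant edges, whose degrees are at least $\Gamma$. This gives
\[
K(G')\ge\frac{2\Gamma^2}{\vol(G)}\sum_{v,v'\in W}R'_{vv'},
\qquad\text{whereas}\qquad
K(G)=(1+o(1))\frac{2\Gamma^2}{\vol(G)}\sum_{v,v'\in W}R_{vv'}
\]
as $\Gamma\to\infty$. The two sums are $2b\tr(S'^\#)$ and $2b\tr(S^\#)$, where $S'$
and $S$ are the Schur complements of $L_{G'}$ and $L_G$ onto $W$. We have
$S=a(I-\mathbf 1\mathbf 1^\top/b)$, and so $\tr(S^\#)=(b-1)/a$.

Suppose that $u\in U$ has $r_u$ neighbours in $G'$. Its degree is $b$, and
$\sum_ur_u\le m$. Therefore
\[
\tr S'=\sum_{u\in U}\Bigl(b-\frac1b\sum_{v\in W}c_{uv}'^2\Bigr)
\le b\sum_{u\in U}\Bigl(1-\frac1{r_u}\Bigr)\le ab\Bigl(1-\frac am\Bigr).
\]
As $S'$ has $b-1$ positive eigenvalues, $\tr(S'^\#)\ge(b-1)^2/\tr S'$. Hence
$\tr(S'^\#)/\tr(S^\#)\ge(1-1/b)\,m/(m-a)$, which proves the first claim. For the
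second, the stated bound is at least $1+a/m-4/b$.
\end{proof}

One might suspect that Proposition~\ref{prop:complete} only reflects the fact that
$K_n$ minimizes Kemeny's constant, and that elsewhere the error could be cancelled by
reweighting. This is not so.

\begin{proposition}\label{prop:kappa}
For every $\kappa>1$ and every even $n\ge6$, there is a network $G$ on $n$ vertices
with $K(G)=\kappa n+O_\kappa(1)$ such that every $\frac14$-approximation $G'$ with at
most $m$ edges satisfies
\[
K(G')-K(G)\ge\Omega(n^2/m)-O_\kappa(1).
\]
In particular, $K(G')=K(G)$ requires $\Omega_\kappa(n^2)$ edges.
\end{proposition}

\begin{proof}
Let $n=2a+2$ and $q=1-1/\kappa$. Attach three parts to a root $o$: a pendant edge of
conductance $\Gamma$; a path starting at $o$ with conductances $q,q^2,\dots,q^a$; and
a unit-conductance $K_a$, each of whose vertices is joined to $o$ with conductance
$a-1$. Let a subscript $o$ denote removal of the coordinate $o$. The trace description
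of $K$ in the proof of Lemma~\ref{lem:expand}, applied to functions vanishing at $o$,
gives $K=\tr(L_o^{-1}D_o)-k_o^\top L_o^{-1}k_o/\vol$. The matrix $L_o$ is block
diagonal. Hence, uniformly over $\frac14$-approximations,
\[
K(G')=\tfrac12+\tau'_1+\tau'_2+o(1)\qquad(\Gamma\to\infty),
\]
where $\tau'_1$ and $\tau_2'$ are the contributions of the path and the clique to the
trace. Let $\tau_1,\tau_2$ be their values for $G$, and fix $\Gamma$ so large that the
last term is at most $1$ in absolute value.

The path edges are bridges, so their conductances in $G'$ are $c_i'=q^ie^{\psi_i}$
with $|\psi_i|\le1$. Using $e^x\ge1+x$ and telescoping,
\[
\tau_1'=a+2\sum_{i<j}\frac{c'_j}{c'_i}
=a+2\sum_{d=1}^{a-1}q^d\sum_{i=1}^{a-d}e^{\psi_{i+d}-\psi_i}
\ge\tau_1-4\sum_{d\ge1}dq^d .
\]
Moreover, $\tau_1=a(1+q)/(1-q)+O_\kappa(1)$.

Let $A'$ be the normalized adjacency matrix of $G'$ restricted to the clique. Then
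$\tau_2'=\tr(I-A')^{-1}\ge a+\frac12\tr(A'^2)$, while $\tau_2=a+O(1)$. In $G'$ the
clique vertices have degrees between $\frac32(a-1)$ and $\frac52(a-1)$, and their
edges to $o$ have total conductance at most $\frac54a(a-1)$. So the edges inside the
clique have total conductance at least $a(a-1)/8$. The Cauchy--Schwarz inequality gives
$\tr(A'^2)=\Omega(a^2/m)$, and the result follows.
\end{proof}

\section{Quadratic forms and nearly critical networks}\label{sec:critical}

By Lemma~\ref{lem:expand}, the cost of a balanced change of conductances is governed
by $Q$. We therefore look for a vector $z$ that deletes an edge and makes $Q(z)$
small. Since there are many more edges than vertices, we can afford to impose many
linear conditions on $z$ at each vertex.

We say that a nonnegative quadratic form $F$ on $\R^E$ is \emph{$S$-bounded on a
subspace $\mathcal Z$} if there are vectors $t_e$ in a Euclidean space such that
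\[
\sum_e|t_e|\le S\qquad\text{and}\qquad
F(z)\le\Bigl|\sum_ez_et_e\Bigr|^2\quad\text{for all }z\in\mathcal Z .
\]
By taking direct sums, we see that the sum of an $S_1$-bounded form and an
$S_2$-bounded form is $(S_1+S_2)$-bounded on the intersection of their subspaces. The
next lemma is a constrained version of the averaging argument behind greedy column
removal \cite{HM,AB}.

\begin{lemma}\label{lem:delete}
Let $N=|E|$, and let $F$ be $S$-bounded on a subspace $\mathcal Z$ of codimension at
most $r<N$. Then there is $z\in\mathcal Z$ with $\min_ez_e=-1$ and
$F(z)\le NS^2/(N-r)^3$.
\end{lemma}

\begin{proof}
Choose numbers $s_e>|t_e|$. Let $\Pi$ be the orthogonal projection onto
$\{(s_ez_e)_e:z\in\mathcal Z\}$, and for $f\in E$ let
$z^f=(\Pi_{ef}/s_e)_e\in\mathcal Z$. The Gram matrix $C$ of the vectors $t_e/s_e$ has
trace at most $N$, so $\sum_fF(z^f)\le\tr(\Pi C\Pi)\le N$. By H\"older's inequality
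and $0\le\Pi_{ff}\le1$,
\[
\sum_f\|z^f\|_\infty^2\ge\sum_f\frac{\Pi_{ff}^2}{s_f^2}
\ge\frac{(\sum_f\Pi_{ff}^{2/3})^3}{(\sum_fs_f)^2}\ge\frac{(N-r)^3}{(\sum_fs_f)^2}.
\]
So the minimum of $F$ on $\{z\in\mathcal Z:\|z\|_\infty=1\}$ is at most
$N(\sum_fs_f)^2/(N-r)^3$. Let $s_e\to|t_e|$, and change the sign of a minimizer if
necessary.
\end{proof}

By \eqref{eq:sums} and the Cauchy--Schwarz inequality, $Q$ is always
$\sqrt{nK}$-bounded on $\R^E$. This will lead to the error $n/m$. We say that $G$ is
\emph{$\eta$-critical} if $\sum_e|\partial_e|\le\eta K(G)$. For such networks, the
bound can be improved.

\begin{proposition}\label{prop:critical}
Let $n\ge3$ and $1/n\le\eta\le1/\log n$. If $G$ is $\eta$-critical, then $Q$ is
$S$-bounded on a subspace of codimension $O(\eta^{-26}n)$, where
\[
S^2\le n\min\{K/2,\ \eta^{-6}n\}+O(\sqrt\eta\,nK).
\]
\end{proposition}

For the rest of this section, $n$ and $\eta$ are as in the proposition. Its statement
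is invariant under scaling of $c$, so we assume that $\vol(G)=1$ and $\phi_1=\mathbf 1$.
Call an index $i\ge2$ \emph{low} if $\mu_i<\eta^6$, and \emph{high} otherwise.
Superscripts $-$ and $+$ denote the restriction of a vector to the low and the high
coordinates, respectively. Let $\nu$ be the number of low indices and let
$w_u=|Y_u^-|$. Then
\begin{equation}\label{eq:nu}
\sum_ec_e|y_e^-|^2=\nu\le\eta^6K,\qquad
\sum_{e=uv}c_e\bigl(|x_e^+|^2+w_u^2+w_v^2\bigr)=K .
\end{equation}

We need two lemmas, neither of which uses criticality. The first says that the short
increments of $X^-$ at a vertex lie close to a subspace of small dimension. It is
similar in spirit to the bounds on martingale dimension in \cite{Hi,CM} and to the
entropy bounds for harmonic functions in \cite{BDKY}, but it needs no geometric
hypothesis. Call an ordered pair $(u,v)$ \emph{short} if $|X_v^--X_u^-|\le2w_u$.

\begin{lemma}\label{lem:dim}
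There are orthogonal projections $\Pi_u$ of $\R^\nu$, for $u\in V$, with
$\dim\ker\Pi_u\le4\eta^{-3}$ and
\[
J:=\sum_{(u,v)\ \mathrm{short}}c_{uv}\,\bigl|\Pi_u(X^-_v-X^-_u)\bigr|^2=O(\eta K).
\]
\end{lemma}

\begin{proof}
The matrix
\[
C_u=\sum_{v:\,(u,v)\text{ short}}P_{uv}(X^-_v-X^-_u)(X^-_v-X^-_u)^\top
\]
has trace at most $4w_u^2$. Let $\Pi_u$ be the projection onto its eigenvectors with
eigenvalue at most $\eta^3w_u^2$. Then $\dim\ker\Pi_u\le4\eta^{-3}$.

Let $U_0,U_1,\dots$ be the stationary random walk and let $t=\lceil\eta^{-4}\rceil$.
Put $\omega_s=w_{U_s}$ and $\Delta_s=X^-_{U_{s+1}}-X^-_{U_s}$. Let
$a_s=\Pi_{U_s}\Delta_s$ if $(U_s,U_{s+1})$ is short, and $a_s=0$ otherwise. Then
\[
J=\EE|a_s|^2=\EE\langle a_s,\Delta_s\rangle,\qquad |a_s|\le2\omega_s,\qquad
\EE[a_sa_s^\top\mid U_s]\preceq\eta^3\omega_s^2I,\qquad\EE\omega_s^2\le K .
\]
The drift $b_s=\EE[\Delta_s\mid U_s]=-(\phi_i(U_s))_{i\text{ low}}$ satisfies
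$\EE|b_s|^2=\nu\le\eta^6K$. Since
$\EE(\phi_i(U_s)-\phi_i(U_0))^2=2(1-\lambda_i^s)\le2s\mu_i$, we also have, for $s\le t$,
\begin{equation}\label{eq:disp}
\EE|X^-_{U_t}-X^-_{U_0}|^2\le2tK,\qquad
\EE(\omega_s-\omega_0)^2\le\EE|Y^-_{U_s}-Y^-_{U_0}|^2\le2t\nu=O(\eta^2K).
\end{equation}

Let $\chi_s$ be the indicator of the event $\omega_s\le2\omega_0$. We estimate in two
ways the correlation of the martingale sums
\[
\Xi=\sum_{s<t}\chi_s\bigl(a_s-\EE[a_s\mid U_s]\bigr),\qquad
\Theta=\sum_{s<t}(\Delta_s-b_s)=X^-_{U_t}-X^-_{U_0}-\sum_{s<t}b_s .
\]
If $\chi_s=0$, then $|a_s|^2\le4\omega_s^2\le16(\omega_s-\omega_0)^2$. Also
$\EE|a_s||b_s|\le2\eta^3K$. By the orthogonality of martingale differences and
\eqref{eq:disp},
\begin{equation}\label{eq:corr}
\EE\langle\Xi,\Theta\rangle=\sum_{s<t}\EE\,\chi_s\bigl(|a_s|^2-\langle a_s,b_s\rangle\bigr)
\ge t\bigl(J-O(\eta^2K)\bigr).
\end{equation}

For the upper bound, $\EE|\Xi|^2\le4tK$ gives
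\[
\EE\Bigl|\Bigl\langle\Xi,\sum_{s<t}b_s\Bigr\rangle\Bigr|\le2t^{3/2}\eta^3K=O(t\eta K).
\]
Now condition on $U_0$. The vector $X^-_{U_t}-X^-_{U_0}$ has at most $n$ possible
directions. For a unit vector $\theta$ in any one of them, $\langle\Xi,\theta\rangle$
is a sum of martingale differences bounded by $\ell=8\omega_0$, whose conditional
variances add up to at most $\varsigma^2=4t\eta^3\omega_0^2$. By Freedman's
inequality \cite{Fr}, its absolute value exceeds $x$ with probability at most
$2\exp(-x^2/(2\varsigma^2+2\ell x))$. Let $\Xi^*$ be the maximum of
$|\langle\Xi,\theta\rangle|$ over these directions. A union bound and $\log n\le1/\eta$
give
\[
\EE[(\Xi^*)^2\mid U_0]=O(\varsigma^2\log n+\ell^2\log^2n)=O(t\eta^2\omega_0^2).
\]
Hence, by \eqref{eq:disp} and the Cauchy--Schwarz inequality,
\[
\EE|\langle\Xi,X^-_{U_t}-X^-_{U_0}\rangle|
\le\EE\bigl(\Xi^*\,|X^-_{U_t}-X^-_{U_0}|\bigr)=O(t\eta K).
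\]
Thus $\EE\langle\Xi,\Theta\rangle=O(t\eta K)$, and \eqref{eq:corr} completes the proof.
\end{proof}

To use these subspaces, we split most vectors $y_e$ into two pieces of controlled
size, one for each endpoint. We do so by grounding a random set of vertices, a device
used to shorten random walks in \cite{DGGP}.

\begin{lemma}\label{lem:split}
There are vectors $Z_u\in\R^{n-1}$ and a set $E_0\subseteq E$ with
$|E\setminus E_0|\le6n/\eta$ such that
\[
\sum_{uv\in E_0}c_{uv}\bigl(|Z_u|^2+|Z_v|^2\bigr)\le2n,\qquad
\sum_{e=uv\in E}c_e\,|y_e-Z_u+Z_v|^2\le3\eta n .
\]
\end{lemma}

\begin{proof}
Fix $o\in V$. Let $\Lambda$ contain $o$, and every other vertex independently with
probability $\eta$. Let $p(u,v)$ be the probability that the walk started at $u$
visits $v$ strictly before it visits $\Lambda$, counting time zero. Along a fixed
trajectory, the first $j$ distinct vertices avoid $\Lambda$ with probability at most
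$(1-\eta)^j$. Hence $\EE\sum_vp(u,v)\le1/\eta$. By Markov's inequality, we can fix
$\Lambda$ with $|\Lambda|-1\le3\eta n$ and $\sum_{u,v}p(u,v)\le3n/\eta$. Let $E_0$
consist of the edges $uv$ with $p(u,v),p(v,u)\le\frac12$. Then
$|E\setminus E_0|\le6n/\eta$.

By \eqref{eq:sums}, the map $\zeta\mapsto(\langle\zeta,Y_u-Y_o\rangle)_u$ is an
isometry from $\R^{n-1}$ onto the functions vanishing at $o$, with squared norm
$f^\top L_Gf$. Let $\mathcal U$ be the preimage of the functions vanishing on
$\Lambda$, and let $Z_u$ be the projection of $Y_u-Y_o$ onto $\mathcal U$. Then
$Z_u-Z_v$ is the projection of $y_e$ onto $\mathcal U$. As $\mathcal U$ has codimension
$|\Lambda|-1$, the second inequality follows from \eqref{eq:sums}, and so does
$\sum_{uv\in E}c_{uv}|Z_u-Z_v|^2\le n$.

Finally, $\langle Z_u,Z_v\rangle$ is the reproducing kernel of the functions vanishing
on $\Lambda$, that is, the Green function of $G$ grounded at $\Lambda$. Therefore
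$\langle Z_u,Z_v\rangle=p(u,v)|Z_v|^2=p(v,u)|Z_u|^2$. For $uv\in E_0$ this gives
$|Z_u-Z_v|^2\ge\frac12(|Z_u|^2+|Z_v|^2)$, and the first inequality follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
If $i$ is low and $j$ is high, then $B_{ij}^2/\mu_j\le B_{ji}^2/\mu_i$. Hence
$Q\le Q^++2Q^-$, where
\[
Q^+(z)=\Bigl|\sum_ez_ec_e\,y_e^+\otimes x_e^+\Bigr|^2,\qquad
Q^-(z)=\Bigl|\sum_ez_ec_e\,y_e\otimes x_e^-\Bigr|^2 .
\]

\emph{Step 1: consequences of criticality.}
Call an edge $uv$ \emph{light} if $c_{uv}\le\eta^{26}\sqrt{k_uk_v}$. We have
\[
\sum_{uv\in E}\frac{c_{uv}}{\sqrt{k_uk_v}}
\le\frac12\sum_{uv\in E}c_{uv}\Bigl(\frac1{k_u}+\frac1{k_v}\Bigr)=\frac n2 .
\]
So at most $\eta^{-26}n$ edges are not light, and
$\sum_\light c_{uv}^2/(k_uk_v)\le\eta^{26}n$. Put
$g_{uv}=\langle Y_u^+,Y_v^+\rangle$ and $h_{uv}=\langle X_u^+,X_v^+\rangle$. The sums
$\sum_{u,v}k_uk_vg_{uv}^2$ and $\sum_{u,v}k_uk_vh_{uv}^2$ equal
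$\sum_{i\text{ high}}\mu_i^{-2}$ and $\sum_{i\text{ high}}\mu_i^{-4}$, and both are at
most $\eta^{-24}n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:off}
\sum_{\light}c_{uv}\bigl(|g_{uv}|+|h_{uv}|\bigr)\le2\eta n .
\end{equation}

Since $G$ has no loops, $\sum_{i=1}^n\lambda_i\phi_i(u)^2=0$. Moreover,
$\mu^{-2}-\mu^{-1}=\lambda/\mu^2\ge\lambda$ for $0<\mu\le2$. Thus
\begin{equation}\label{eq:diag}
h_{uu}-g_{uu}\ge\sum_{i\text{ high}}\lambda_i\phi_i(u)^2\ge-d_u,
\qquad\text{where }d_u=1+\sum_{i\text{ low}}\phi_i(u)^2 .
\end{equation}
For $e=uv$, define
\[
s_e=g_{uu}+g_{vv},\qquad \xi_e=|\partial_e|/c_e+d_u+d_v+3|h_{uv}| .
\]
By criticality, \eqref{eq:nu} and \eqref{eq:off},
\begin{equation}\label{eq:xi}
\sum_\light c_e\xi_e\le\eta K+1+\nu+6\eta n=O(\eta K).
\end{equation}
Formula \eqref{eq:grad} says that
$|x_e^+|^2+|x_e^-|^2=s_e+w_u^2+w_v^2-\partial_e/c_e$. By \eqref{eq:diag}, we also have
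$|x_e^+|^2\ge s_e-d_u-d_v-2|h_{uv}|$. Therefore
\begin{equation}\label{eq:two}
|x_e^+|^2-s_e\le w_u^2+w_v^2+\xi_e,\qquad |x_e^-|^2\le w_u^2+w_v^2+\xi_e .
\end{equation}

\emph{Step 2: the form $Q^+$.}
Require that $z$ vanish off the light edges and that $\sum_{e\ni u}z_ec_e=0$ for all
$u$. The terms $Y_u^+\otimes X_u^+$ then cancel, and
\[
Q^+(z)=\Bigl|\sum_\light z_et_e\Bigr|^2,\qquad
t_e=c_e\bigl(Y_u^+\otimes X_v^++Y_v^+\otimes X_u^+\bigr).
\]
Let $q_e=|x_e^+|^2-s_e/2+\xi_e$, which is nonnegative. Using \eqref{eq:diag},
$g_{uu}^2+g_{vv}^2\ge s_e^2/2$ and $2|g_{uv}|\le s_e$, we get
\[
\frac{|t_e|^2}{c_e^2}
=s_e(h_{uu}+h_{vv})-g_{uu}h_{uu}-g_{vv}h_{vv}+2g_{uv}h_{uv}\le s_eq_e .
\]
The first inequality in \eqref{eq:two} gives
\[
q_e\le\tfrac12\bigl(|x_e^+|^2+w_u^2+w_v^2\bigr)+\tfrac32\xi_e ,
\]
which is the source of the factor $\frac12$. We also have $q_e\le|x_e^+|^2+\xi_e$ and
$\sum_ec_e|x_e^+|^2\le\eta^{-6}n$. By \eqref{eq:nu} and \eqref{eq:xi},
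\[
\sum_\light c_eq_e\le\min\{K/2,\ \eta^{-6}n\}+O(\eta K).
\]
Since $s_e=|y_e^+|^2+2g_{uv}$, \eqref{eq:off} gives $\sum_\light c_es_e\le(1+4\eta)n$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:high}
\Bigl(\sum_\light|t_e|\Bigr)^2\le n\min\{K/2,\ \eta^{-6}n\}+O(\eta nK).
\end{equation}

\emph{Step 3: the form $Q^-$.}
Suppose that $e=uv$ and that $(u,v)$ is not short. Since $w_v\le w_u+|y_e^-|$, the
second inequality in \eqref{eq:two} gives
\[
|x_e^-|^2\le3w_u^2+2|y_e^-|^2+\xi_e\le\tfrac34|x_e^-|^2+2|y_e^-|^2+\xi_e ,
\]
so $|x_e^-|^2\le8|y_e^-|^2+4\xi_e$. The same bound holds if $(v,u)$ is not short.
Together with Lemma~\ref{lem:dim}, \eqref{eq:nu} and \eqref{eq:xi}, this shows that
\begin{equation}\label{eq:resid}
\sum_{\light}c_e\bigl(|\Pi_ux_e^-|^2+|\Pi_vx_e^-|^2\bigr)=O(\eta K).
\end{equation}
Take $Z_u$ and $E_0$ from Lemma~\ref{lem:split}. For a light edge $e=uv\in E_0$, let
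\[
t'_e=c_e\bigl((y_e-Z_u+Z_v)\otimes x_e^-+Z_u\otimes\Pi_ux_e^--Z_v\otimes\Pi_vx_e^-\bigr).
\]
Each difference $c_e\,y_e\otimes x_e^--t'_e$ lies in the space
$\sum_uZ_u\otimes\ker\Pi_u$, whose dimension is at most $4\eta^{-3}n$. So if $z$ is
supported on the light edges of $E_0$ and satisfies at most $4\eta^{-3}n$ further linear
conditions, then $Q^-(z)=|\sum_ez_et'_e|^2$. By Lemma~\ref{lem:split},
\eqref{eq:resid} and the Cauchy--Schwarz inequality, $\sum_e|t'_e|=O(\sqrt{\eta nK})$.

We have imposed $O(\eta^{-26}n)$ conditions in total. The last bound, \eqref{eq:high}
and $Q\le Q^++2Q^-$ prove the proposition.
\end{proof}

\section{Attaining the bounds via edge deletion}\label{sec:upper}

We now remove edges successively. To keep the spectral error small along the way, we
use the matrix hyperbolic cosine as a potential \cite{Zo}. As in \cite{LWZ}, we cancel
the first-order change of the potential by a linear constraint.

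\begin{theorem}\label{thm:upper}
Let $n$ be sufficiently large, let $G$ be any network on $n$ vertices, and let $m$ be
an integer with $\rho:=m/n\ge\log^{30}n$. Then $G$ has a $\rho^{-2/5}$-approximation
$G'$ with at most $m$ edges such that
\begin{equation}\label{eq:main}
0\le\frac{K(G')-K(G)}{K(G)}\le\bigl(\beta+O(\rho^{-1/60})\bigr)\frac nm,
\qquad \beta=\min\Bigl\{\frac12,\ \frac{\rho^{1/5}n}{K(G)}\Bigr\}.
\end{equation}
It also has a degree-preserving $\rho^{-2/5}$-approximation with at most $m$ edges that
satisfies \eqref{eq:main} with $\beta=1$.
\end{theorem}

\begin{proof}
We may assume that $G$ has more than $m$ edges, so $\rho<n$. Let $\eta=\rho^{-1/30}$
and $\alpha=\sqrt{\eta\rho}$. Then $1/n\le\eta\le1/\log n$. For a network $H$ on $V$,
define on $\mathbf 1^\perp$
\[
M(H)=L_G^{-1/2}L_HL_G^{-1/2}-I,\qquad \Phi(H)=\tr\cosh\bigl(\alpha M(H)\bigr).
\]
Then $\Phi(G)=n-1$ and $\|M(H)\|\le\alpha^{-1}\log(2\Phi(H))$.

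Start with $H=G$. While $H$ has $N>m$ edges, perform a round that consists of a
reweighting followed by a deletion. We analyse each operation assuming that
$K(H)\ge K(G)$ and $\|M(H)\|\le1$ beforehand, and then check that these conditions
persist.

\emph{Reweighting.}
For $\psi\in\R^{E(H)}$, let $H^\psi$ be obtained by multiplying the conductance of each
edge $e$ by $\exp(\psi_e)$. Choose $\psi$ to minimize the continuous coercive function
\[
\max\{\log K(H^\psi),\ \log K(G)\}+\eta\|\psi\|_\infty .
\]
Then $K(H^\psi)\ge K(G)$, since otherwise $\psi\ne0$ and shrinking $\psi$ slightly
would decrease the function. If $K(H^\psi)>K(G)$, then $H^\psi$ is $\eta$-critical,
since otherwise a small step in the direction $(-\operatorname{sign}\partial_e)_e$ would
decrease the function. Comparison with $\psi=0$ gives
\begin{equation}\label{eq:move}
\eta\|\psi\|_\infty\le\log K(H)-\log K(H^\psi).
\end{equation}
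If $\|\psi\|_\infty\le1$, each eigenvalue of $M$ moves by at most $4\|\psi\|_\infty$,
so $\log\Phi$ increases by at most $4\alpha\|\psi\|_\infty$. Replace $H$ by $H^\psi$.

\emph{Deletion.}
Let $c_e$, $B$, $Q$, $M$ and $\Phi$ refer to the current network $H$. Put $\beta_H=1$
if $K(H)=K(G)$, and $\beta_H=\beta$ otherwise. Then $Q/K(H)$ is
$\sqrt{(\beta_H+O(\sqrt\eta))n}$-bounded on a subspace of codimension
$O(\eta^{-26}n)$. In the first case this is the general bound. In the second it is
Proposition~\ref{prop:critical}, because $\eta^{-6}=\rho^{1/5}$ and $K(H)\ge K(G)$.

Write $\Delta(z)=M(H_z)-M=\sum_ez_ec_ev_ev_e^\top$, where
$\sum_ec_ev_ev_e^\top=I+M\preceq2I$. Let $C=\cosh(\alpha M)/\Phi$, which has trace
one, and let
\[
Q_1(z)=\frac{\tr(B(z)^2)}n,\qquad Q_2(z)=\tr\bigl(\Delta(z)^2C\bigr).
\]
The vectors $c_e\,y_e\otimes y_e/\sqrt n$ and $c_e\,v_e\otimes C^{1/2}v_e$ show that
these forms are $\sqrt n$-bounded and $2\sqrt n$-bounded on $\R^{E(H)}$. Require in
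addition that $z$ be balanced and that $\tr(\Delta(z)\sinh(\alpha M))=0$. The total
codimension is $O(\eta^{-26}n)=O(\eta^4N)$. Lemma~\ref{lem:delete} gives a vector $z$
that satisfies all these conditions, has $\min_ez_e=-1$, and obeys
\begin{equation}\label{eq:step}
\frac{Q(z)}{K(H)}+\eta\,Q_1(z)+\eta\,Q_2(z)
\le\bigl(\beta_H+O(\sqrt\eta)\bigr)\frac n{N^2}.
\end{equation}

The bound on $Q_1$ gives $\|B\|=O(1/(\rho\sqrt\eta))=O(\eta)$. So $H_z$ is connected,
and Lemma~\ref{lem:expand} yields
\begin{equation}\label{eq:Kstep}
0\le\log K(H_z)-\log K(H)\le\bigl(\beta_H+O(\sqrt\eta)\bigr)\frac n{N^2}.
\end{equation}
Furthermore, $\alpha\|\Delta\|\le2\alpha\|B\|\le1$, and hence
$\exp(\pm\alpha\Delta)\preceq I\pm\alpha\Delta+\alpha^2\Delta^2$. The Golden--Thompson
inequality, $\tr\exp(A_1+A_2)\le\tr(\exp A_1\exp A_2)$ for symmetric matrices, now
gives
\begin{equation}\label{eq:Phistep}
\Phi(H_z)\le\Phi+\alpha\tr\bigl(\Delta\sinh(\alpha M)\bigr)+\alpha^2\Phi\,Q_2(z)
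\le\Phi\cdot\bigl(1+O(m/N^2)\bigr).
\end{equation}
Replace $H$ by $H_z$, which has fewer edges.

\emph{Summing over the rounds.}
The values of $N$ are distinct and exceed $m$, so $\sum1/N^2\le1/m$. By
\eqref{eq:Kstep}, the deletions performed up to any moment increase $\log K$ by
$O(1/\rho)$ in total. Since $K(H)$ never drops below $K(G)$, \eqref{eq:move} gives
$\sum\|\psi\|_\infty=O(1/(\eta\rho))\le1$. The reweightings therefore increase
$\log\Phi$ by $O(\alpha/(\eta\rho))=O(1)$ in total, and by \eqref{eq:Phistep} so do the
deletions. Thus, after every operation, $\Phi(H)=O(n)$ and
\[
\|M(H)\|=O(\alpha^{-1}\log n)=O(\rho^{-9/20})\le\rho^{-2/5}.
\]
By induction, the assumption $\|M(H)\|\le1$ holds throughout, and the final network
$G'$ is a $\rho^{-2/5}$-approximation with at most $m$ edges.

Consider the last round whose deletion starts from a network with $K(H)=K(G)$. Such a
round exists, because $\psi=0$ in the first round. Its deletion increases $\log K$ by
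$O(n/m^2)$. Every later deletion has $\beta_H=\beta$, and no reweighting increases $K$.
Hence
\[
0\le\log\frac{K(G')}{K(G)}\le\bigl(\beta+O(\sqrt\eta)\bigr)\frac nm ,
\]
which implies \eqref{eq:main}.

For the degree-preserving version, omit the reweightings and take $\beta_H=1$ in every
round. Balanced vectors do not change the degrees, and the same estimates apply.
\end{proof}

We can now state the optimal accuracy. Define
\[
\delta(n,m,\epsilon)=\sup_G\ \inf_{G'}\ \frac{|K(G')-K(G)|}{K(G)},
\]
where $G$ ranges over all networks on $n$ vertices and $G'$ over the
$\epsilon$-approximations of $G$ with at most $m$ edges. Define
$\delta_{\deg}(n,m,\epsilon)$ in the same way, with $G'$ degree-preserving.

\begin{corollary}\label{cor:main}
Let $n\to\infty$, with $n\log^{30}n\le m=o(n^2)$ and $(n/m)^{2/5}\le\epsilon=o(1)$.
Then
\[
\delta(n,m,\epsilon)=(1+o(1))\frac n{2m},\qquad
\delta_{\deg}(n,m,\epsilon)=(1+o(1))\frac nm .
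\]
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. The lower bounds follow from
Propositions~\ref{prop:complete} and~\ref{prop:deg}, because $\sigma_\epsilon\to1$ and
both $1/n$ and $m^{-1/2}$ are $o(n/m)$.
\end{proof}

On individual networks the gap between the two classes can be much larger than a factor
of two. If $K(G)\ge\rho^{1/4}n$, then \eqref{eq:main} gives a relative error
$O(\rho^{-1-1/60})$. This applies to the networks of Proposition~\ref{prop:deg} when
$\Gamma$ is large, although their degree-preserving sparsifiers have relative error at
least $(1-o(1))/\rho$.

We do not know whether the conclusion of Corollary~\ref{cor:main} holds when $m/n$ tends
to infinity arbitrarily slowly. Our proof uses the hypothesis $m/n\ge\log^{30}n$ in the
union bound of Lemma~\ref{lem:dim} and in the potential $\Phi$.

\subsection{Comparison with computational results}

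Table~1 of \cite{Ab} reports five sparsifiers of a dense Erd\H{o}s--R\'enyi graph with
$n=1400$. We list their measured relative errors next to $n/(2m)$.
\[
\begin{array}{l|ccccc}
\text{edges }m&162691&62742&40281&20916&14062\\ \hline
\text{spectral error in \cite{Ab}}&0.227&0.498&0.570&0.828&0.947\\
\text{relative error of $K$ in \cite{Ab}}&0.0038&0.0113&0.0184&0.0375&0.0584\\
n/(2m)&0.0043&0.0112&0.0174&0.0335&0.0498
\end{array}
\]
These parameters lie outside the range of Corollary~\ref{cor:main}, so the comparison
is only illustrative. Still, each measured error is within $20\%$ of $n/(2m)$, while
\eqref{eq:source} allows errors more than a hundred times as large.

\end{document}
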